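# Best Choices of Iterates in Multi-Choice Projection Methods for Non-Expansive Mappings and Sums of Accretive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the projection algorithms of Wei, Shang and Agarwal, the next iterate may be any point of a shrinking set whose squared distance from the initial point is within a tolerance $\sigma$ of the minimum. We ask how much a good choice can gain. We consider the algorithm without inertial and error terms, for non-expansive mappings of an infinite-dimensional Hilbert space with a fixed point within distance $D$ of the initial point. If $\varepsilon/D$ is small and $\varepsilon D\le\sigma\le D^2/\log^2(D/\varepsilon)$, the best deterministic choice of iterates and relaxation parameters needs $\Theta(D^2/(\varepsilon\sqrt\sigma))$ evaluations to reach residual $\varepsilon$. The usual bound for exact projections is $O(D^2/\varepsilon^2)$. The optimal rule is explicit; it uses $D$, $\varepsilon$ and a very small constant relaxation parameter. We also show that deterministic methods whose evaluation points are never farther from the initial point than the nearest fixed point have optimal residual of order $Dn^{-2/3}$ after $n$ evaluations.

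**Keywords:** shrinking projection method; multi-choice algorithm; non-expansive mapping; m-accretive mapping; Halpern iteration; oracle complexity

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction and Preliminaries

Let $H$ be a real Hilbert space, and let $P_C$ be the metric projection onto a non-empty closed convex set $C$. Fix $u_1\in H$ and $D>0$. We write $\mathcal T_D$ for the class of non-expansive mappings $T:H\to H$ with $\operatorname{dist}(u_1,Fix(T))\le D$, and call $\|Tu-u\|$ the residual of $u$. Finding a common zero of sums of accretive mappings is a fixed point problem of this kind (Lemma 3).

In 2008, building on the hybrid methods of [1,2], Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method

$$\begin{cases} w_n=(1-\beta_n)u_n+\beta_nTu_n,\\ C_1=H,\quad C_{n+1}=\{p\in C_n:\|w_n-p\|\le\|u_n-p\|\},\\ u_{n+1}=P_{C_{n+1}}(u_1).\end{cases}\tag{1}$$

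Its iterates satisfy $\|u_{n+1}-u_n\|\ge\frac{\beta_n}2\|Tu_n-u_n\|$ and $\sum_n\|u_{n+1}-u_n\|^2\le D^2$. For a fixed relaxation parameter, residual $\varepsilon$ is therefore reached in $O(D^2/\varepsilon^2)$ steps.

Inexact projections were admitted by Kimura [4], Takeuchi [5] and Ibaraki [6]. Wei and Agarwal [7], and then Wei, Shang and Agarwal [8], made the resulting freedom a feature of the algorithm. With inertial and error terms omitted and the mapping kept fixed, algorithm (10) of [8] reads

$$\begin{cases} w_n,\ C_{n+1}\ \text{as in (1)},\\ Q_{n+1}=\{p\in C_{n+1}:\|u_1-p\|^2\le\|P_{C_{n+1}}(u_1)-u_1\|^2+\sigma_{n+1}\},\\ u_{n+1}\in Q_{n+1}.\end{cases}\tag{2}$$

These works are concerned with convergence for every admissible choice.

In a different direction, Halpern's iteration [9] has residual $O(D/n)$ [10,11], and this order is optimal among deterministic methods [12,13]. Those results put no restriction on where $T$ is evaluated. This leads to a question that we have not found in the literature:

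*How fast is (2) when $u_{n+1}$ is chosen in $Q_{n+1}$ as well as possible, and how does the answer depend on the tolerance?*

The paper has four aims:

1. to construct a choice which, for small relaxation parameters, becomes faster as the tolerance grows (Theorem 1);
2. to prove a lower bound for all deterministic choices, which matches it when $\varepsilon/D$ is small and $\varepsilon D\le\sigma\le D^2/\log^2(D/\varepsilon)$ (Theorem 2, Corollary 1);
3. to find the optimal rate for small, regularly decreasing tolerances when only the distance restriction implied by (2) is kept (Theorem 3);
4. to apply the results to sums of accretive mappings.

Several tools are borrowed. The estimates of consecutive Halpern steps are in the spirit of [10,14], and anchors are changed between stages in the restarted schemes of [12,13]. The resisting oracle is due to Nemirovsky and Yudin [15], and shift mappings are the hard instances of [13]. Our comparison points lie on Browder's path [16].

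**Definition 1.** *A method is a deterministic rule that computes $u_{n+1}$ from $Tu_1,\dots,Tu_n$. It may depend on $u_1$, $D$, $\{\sigma_n\}$ and a target accuracy.*

*(1) It is a selection rule if it also computes $\beta_n\in(0,1]$ and satisfies (2) for every $T\in\mathcal T_D$.*

*(2) It is confined if $\|u_n-u_1\|^2\le\operatorname{dist}(u_1,Fix(T))^2+\sigma_n$ for all $n$ and all $T\in\mathcal T_D$.*

The first lemma follows by expanding squares.

**Lemma 1.** *Let $T$ be non-expansive and $f=T-I$. Then $\langle x-y,f(x)-f(y)\rangle\le0$ for all $x,y$. The inequality defining $C_{n+1}$ is equivalent to*
$$\langle p-u_n,f(u_n)\rangle\ge\tfrac{\beta_n}2\|f(u_n)\|^2,$$
*and it holds for $p\in Fix(T)$. In particular, every selection rule is confined.*

**Lemma 2** (Kirszbraun–Valentine [17])**.** *A non-expansive mapping from a subset of $H$ into $H$ has a non-expansive extension to $H$.*

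**Lemma 3** (see [8], Lemmas 4 and 5 and Step 1 of Theorem 1)**.** *Let $A_i:H\to H$ be $\mu_i$-inversely strongly accretive and $B_i$ be m-accretive, with $Z=\bigcap_i(A_i+B_i)^{-1}0\ne\emptyset$. Let $0<s_i\le\mu_i$, $\omega_i>0$ and $\sum_i\omega_i=1$. Then $T=\sum_i\omega_i(I+s_iB_i)^{-1}(I-s_iA_i)$ is non-expansive and $Fix(T)=Z$.*

## 2. Best Choices in Multi-Choice Projection Algorithms

In this section we translate so that $u_1=0$, and we write $f=T-I$. Dilating by $t>0$ multiplies $D$ and residuals by $t$ and tolerances by $t^2$, so $D$ can be normalized.

### 2.1. An Accelerated Selection Rule

**Theorem 1.** *Let $0<\varepsilon\le D/2$ and $\varepsilon^2\le\sigma\le D^2$, and put*
$$N_0=\Lambda\Big[\frac{D^2}{\varepsilon\sqrt\sigma}+\Big(\frac D\varepsilon+\frac{D^2}{\sigma}\Big)\log\frac D\varepsilon\Big],\tag{3}$$
*where $\Lambda$ is a sufficiently large absolute constant. Suppose that $\sigma_n\ge\sigma$ for $n\le N_0$ and that $\beta_n\equiv\beta\in(0,10^{-26}(\varepsilon/D)^7]$. Then there is a selection rule such that, for every $T\in\mathcal T_D$, $\|Tu_n-u_n\|\le\varepsilon$ for some $n\le N_0$.*

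The rule runs Halpern iterations in stages. Each stage starts at rest and speeds up gradually, so that every new iterate satisfies all earlier cuts.

**Proof.** Take $D=1$, and put $r=\sqrt\sigma$, $c=10^{-6}$ and $\delta_*=c^2\varepsilon^3$. Let $J$ be the least integer with $\frac\varepsilon4(9/8)^J\ge8/r$. For $0\le j\le J$ define
$$g_j=(9/8)^{(J-j)/4},\qquad K_j=\tfrac\varepsilon4g_j^4,\qquad \tau_j=1+1/K_j,$$
$$\bar\delta_j=c\min\{r\varepsilon g_j,\sigma\},\qquad M_j=\lceil 1/(c\varepsilon g_j)\rceil .$$
Then $8/r\le K_0\le9/\varepsilon$. Hence $g_j^2\le6/\varepsilon$ and $\tau_j\varepsilon g_j=\varepsilon g_j+4g_j^{-3}\le10/g_j$. It follows that
$$\tau_j\bar\delta_j\le\frac{10cr}{g_j},\qquad\frac{\tau_j}{M_j}\le\frac{10c}{g_j},\qquad M_j\le\frac2{c\varepsilon g_j},\qquad\sum_j\frac1{g_j}\le35.\tag{4}$$

*The rule.* In stage $j\in\{1,\dots,J\}$, write $K,\tau,M$ for $K_j,\tau_j,M_j$, and let $x_0$ be the latest iterate. Put
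$$\kappa_0=K_{j-1}=\tfrac98K,\qquad a=x_0-f(x_0)/\kappa_0,\qquad\delta_i=\min\{\bar\delta_j,2^{i/M}\delta_*\}.$$
We call $a$ the anchor of the stage. For $i=0,1,\dots$ compute
$$\begin{cases}\kappa_{i+1}=\max\Big\{K,\ \min\Big\{\kappa_i-\dfrac{K\delta_i}8,\ \dfrac{\|Tx_i-a\|}{\sqrt{\|x_i-a\|^2+5\tau\delta_i^2}}-1\Big\}\Big\},\\[2mm] x_{i+1}=a+\dfrac{Tx_i-a}{1+\kappa_{i+1}}.\end{cases}\tag{5}$$
If $\kappa_{i+1}>K$, then $x_{i+1}$ is the next iterate. If $\kappa_{i+1}=K$, the stage ends with last iterate $x_i$, and $x_{i+1}$ is used only in the analysis. The procedure stops at the first iterate with residual at most $\varepsilon$. After that one may continue with exact projections.

Within a stage, put $x_{-1}=x_0$ and
$$z_i=x_i-a,\quad\Delta_i=x_{i+1}-x_i,\quad\varphi(x)=\|x-a\|^2,\quad h_i=\varphi(x_{i+1})-\varphi(x_i).$$
Then $Tx_{i-1}-a=(1+\kappa_i)z_i$, also for $i=0$. By (5), the $\kappa_i$ decrease, and:

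- **(A)** $h_i\ge5\tau\delta_i^2$ whenever $x_{i+1}$ is an iterate;
- **(B)** in every step, $\kappa_i-\kappa_{i+1}\le K\delta_i/8$ or $h_i\le5\tau\delta_i^2$.

Define $b_i=x_i-f(x_i)/\kappa_i$. If the stage ends at $x_m$, the next anchor is $a'=x_m-f(x_m)/K$. Direct substitution gives
$$f(x_i)=\kappa_iz_i+(Tx_i-Tx_{i-1}),\qquad\|b_i-a\|\le\tau\|\Delta_{i-1}\|,\qquad a'-a=-\tau\Delta_m.\tag{6}$$
The verification has six steps.

*Step 1. We have $\|\Delta_i\|\le\delta_i$, $\|x_i\|\le3$, $\|z_i\|\le4$ and $\|f(x_i)\|\le4$. All anchors and all $b_i$ have norm at most $r/2$.*

Fix $q\in Fix(T)$ with $\|q\|\le1$. We use induction over the stages, assuming $\|a\|\le r/2$ and $\|x_0-q\|\le2$. Since $x_{i+1}$ is a convex combination of $a$ and $Tx_i$, we get $\|x_i-q\|\le2$. This gives the bounds on $x_i$, $z_i$ and $f(x_i)$.

Next,
$$Tx_i-Tx_{i-1}=(1+\kappa_{i+1})\Delta_i-(\kappa_i-\kappa_{i+1})z_i,\tag{7}$$
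and the left side has norm at most $\|\Delta_{i-1}\|$. With $s=1+\kappa_{i+1}\le t=1+\kappa_i$ we also have
$$st\|\Delta_i\|^2=\|sz_{i+1}-tz_i\|^2+(t-s)\big(s\|z_{i+1}\|^2-t\|z_i\|^2\big)\le\|\Delta_{i-1}\|^2+(t-s)sh_i.$$
Therefore
$$\|\Delta_i\|^2\le\|\Delta_{i-1}\|^2+\frac{\kappa_i-\kappa_{i+1}}{1+\kappa_i}\,h_i.\tag{8}$$

In the first alternative of (B), (7) gives $(1+K)\|\Delta_i\|\le\|\Delta_{i-1}\|+K\delta_i/2$, so $\|\Delta_i\|\le\max\{\|\Delta_{i-1}\|,\delta_i/2\}$. In the second, (8) gives $\|\Delta_i\|^2\le\|\Delta_{i-1}\|^2+5\delta_i^2(\kappa_i-\kappa_{i+1})/K$. Since $\Delta_{-1}=0$ and $\delta_i$ is non-decreasing, induction on $i$ yields
$$\|\Delta_i\|^2\le\Big(\frac14+5\,\frac{\kappa_0-\kappa_{i+1}}K\Big)\delta_i^2\le\delta_i^2.$$

By (6), $a'$ and all $b_i$ are within $\tau_j\bar\delta_j$ of $a$. The first anchor has norm at most $2/K_0\le r/4$, and $\sum_j\tau_j\bar\delta_j\le350cr$ by (4). This completes the induction.

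*Step 2. A completed stage has $m\ge M$. For every iterate $x_i$ with $1\le i\le M$,*
$$\|b_i-a\|^2\le\frac\tau M\big(\varphi(x_i)-\varphi(x_0)\big).\tag{9}$$

Consider a step with $i<M$. It is performed only if $\|f(x_i)\|>\varepsilon$, and $\delta_i\le2\delta_*$. By (6) and (7),
$$\kappa_i\|z_i\|\ge\varepsilon/2,\qquad(\kappa_i-\kappa_{i+1})\|z_i\|\le2(2+K_0)\delta_*\le20\delta_*/\varepsilon.$$
Together with (4), this gives $\kappa_i-\kappa_{i+1}\le40c^2\varepsilon\kappa_i\le K/(100M)$. Thus $\kappa_{i+1}>K$ for $i<M$. Summing (8) gives $\|\Delta_{i-1}\|^2\le(\varphi(x_i)-\varphi(x_0))/(M\tau)$ for $1\le i\le M$, and (9) follows from (6).

*Step 3. Put $\zeta_j=1/(200g_j)$. Let $x_i$, $i\ge1$, be an iterate of stage $j$. Let $b=b_i$, or let $b=a'$ if the stage ends at $x_i$. Then every earlier iterate $p$ satisfies*
$$\|p-b\|^2-\|x_i-b\|^2\le\zeta_j\|x_i-p\|^2-\delta_*^2.\tag{10}$$

We again use induction over the stages. Write $d=\|x_i-p\|$ and $\eta=\|b-a\|\le\tau\delta_i$. The left side of (10) is at most
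$$E=\varphi(p)-\varphi(x_i)+2\eta d.$$
Note that $\delta_l\ge\delta_i/2$ for $l\ge i-M$. Hence, by (A),
$$\varphi(x_i)-\varphi(x_{i-M})\ge M\tau\delta_i^2\ge M\eta^2/\tau\qquad\text{if }i\ge M.\tag{11}$$

*Case 1: $p=x_k$ with $i-M\le k<i$.* Here $d\le\sum_{l=k}^{i-1}\delta_l$, and
$$\varphi(x_i)-\varphi(x_k)\ge5\tau\sum_{l=k}^{i-1}\delta_l^2\ge2\tau\delta_id+\delta_*^2.$$
So $E\le-\delta_*^2$.

*Case 2: $p=x_k$ with $k<i-M$.* Put $G=\varphi(x_i)-\varphi(x_k)$. Then $G\ge5\delta_*^2$, and $G\ge M\eta^2/\tau$ by (11). Consequently
$$2\eta d\le\frac G4+\frac{4\tau}Md^2.\tag{12}$$
By (4), $4\tau/M\le0.008\zeta_j$, which proves (10).

*Case 3: $p$ precedes $x_0$.* Put $G=\varphi(x_i)-\varphi(x_0)\ge5\delta_*^2$. By Step 2 and (11), $G\ge M\eta^2/\tau$, so (12) holds again.

Inequality (10) can be rewritten as
$$2\langle x_i-p,x_i-b\rangle\ge(1-\zeta_j)\|x_i-p\|^2+\delta_*^2.\tag{13}$$
Cases 1 and 2, applied to $x_0$ and $b_i$, therefore give $\langle x_i-x_0,f(x_i)\rangle\ge0$. By Lemma 1, $\langle x_i-x_0,f(x_0)\rangle\ge0$. As $f(x_0)=\kappa_0(x_0-a)$, we obtain $\|x_i-x_0\|^2\le G$.

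Now apply (10) from the preceding stage, whose new anchor is our $a$. With $\zeta=\zeta_{j-1}$, it gives
$$\varphi(p)-\varphi(x_0)\le\zeta(d+\sqrt G)^2\le\frac G2+\frac{\zeta}{1-2\zeta}d^2.$$
Since $\zeta=(8/9)^{1/4}\zeta_j\le1/200$, we have $\zeta/(1-2\zeta)\le0.99\zeta_j$. Combining this with (12), we get $E\le-G/4+\zeta_jd^2$. This proves (10).

*Step 4. $u_n\in C_n$.*

Each iterate satisfies $f(u_n)=\lambda_n(u_n-b^{(n)})$ with $\lambda_n\ge\varepsilon/4$ and $\|b^{(n)}\|\le r/2$. Here $b^{(1)}$ is the first anchor, and for $n\ge2$ we take the $b_i$ of the stage that produced $u_n$. For $k<n$, Lemma 1 and (13) give
$$\langle u_n-u_k,f(u_k)\rangle\ge\langle u_n-u_k,f(u_n)\rangle\ge\frac{\varepsilon\delta_*^2}8\ge8\beta\ge\frac\beta2\|f(u_k)\|^2.$$

*Step 5. $\|u_{n+1}\|^2\le\|P_{C_{n+1}}(0)\|^2+\sigma$.*

If $p\in C_{n+1}$, then $\langle p-u_n,u_n-b^{(n)}\rangle\ge0$. Hence
$$\|p\|^2-\|u_n\|^2\ge\|p-u_n\|^2+2\langle p-u_n,b^{(n)}\rangle\ge-\|b^{(n)}\|^2\ge-\sigma/4.$$
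Moreover, Step 1 gives $\|u_{n+1}\|^2-\|u_n\|^2\le6\|u_{n+1}-u_n\|\le6c\sigma$. The claim follows.

*Step 6. The procedure stops after at most $N_0$ iterates.*

If stage $J$ ended at $x_m$, then $\|f(x_m)\|=K_J\|x_m-a'\|\le\varepsilon$, and the procedure would already have stopped. So it stops within the $J$ stages.

Stage $j$ has at most $1+M_j\log_2(1/\delta_*)$ steps with $\delta_i<\bar\delta_j$. Every further step that produces an iterate lowers $\kappa_i$ by at least $K\bar\delta_j/8$. There are therefore at most $1/\bar\delta_j\le1/(cr\varepsilon g_j)+1/(c\sigma)$ such steps. Summing over $j$, with (4) and $J=O(\log(1/\varepsilon))$, gives (3). By Steps 4 and 5, all these iterates satisfy (2). $\square$

**Remark 1.** *In contrast with (1), rule (5) computes no projection and need not store the sets $C_n$. Each step uses one value of $T$ and a few vector operations.*

### 2.2. A Lower Bound for All Selection Rules

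**Theorem 2.** *Let $H$ be infinite-dimensional, $\bar\beta\in(0,1]$ and $\nu\in[0,1)$. Suppose that $\{\sigma_n\}\subset[0,10^{-6}D^2]$ is non-increasing and $\{n^\nu\sigma_n\}$ is non-decreasing. For every selection rule with $\beta_n\le\bar\beta$ and every $N$, there is $T\in\mathcal T_D$ such that*
$$\min_{n\le N}\|Tu_n-u_n\|\ge\frac{10^{-7}(1-\nu)D}{1+N\sqrt{\sigma_N}/D+\bar\beta^{1/3}N^{2/3}}.\tag{14}$$
*With $\bar\beta=1$, the same conclusion holds for every confined method.*

The hard mapping has one coordinate that serves as a height, and a sequence of shift blocks that are switched on as the height grows. The method cannot climb past a block before it has explored that block to the end.

**Proof.** Take $D=2$ and put
$$\mu=\frac{10^{-6}(1-\nu)}{1+N\sqrt{\sigma_N}+\bar\beta^{1/3}N^{2/3}},\qquad\rho_n=\sqrt{\sigma_n+2\bar\beta\mu},\qquad M=\Big\lfloor\frac1{100\mu}\Big\rfloor\ge\frac1{200\mu}.$$
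It suffices to force all residuals to be at least $\mu/2$. We do so in four steps.

*Step 1. Choice of the blocks.*

The sequence $\rho_n$ is non-increasing and $n^\nu\rho_n^2$ is non-decreasing. From this and the definition of $\mu$,
$$\sum_{n\le N}\rho_n\le2N\rho_N,\qquad\sum_{n\le N}\rho_n^2\le\frac{N\rho_N^2}{1-\nu},\qquad\mu N\rho_N\le2\cdot10^{-6}(1-\nu).$$

Partition $\{1,\dots,N\}$ into consecutive intervals $I_j=\{n_j,\dots,m_j\}$, $1\le j\le J$. Take each as long as possible subject to $|I_j|\le M$ and $\rho_{m_j}\ge\rho_{n_j}/2$. Put $\ell_j=13\rho_{n_j}$.

If $|I_j|=M$, then $\rho_{n_j}\le\frac2M\sum_{n\in I_j}\rho_n$. If $|I_j|<M$ and $j<J$, then $\rho_{n_{j+1}}<\rho_{n_j}/2$. Hence $\sum_j\rho_{n_j}\le3\rho_1+4N\rho_N/M<0.01$. It follows that
$$\sum_j\ell_j\le\frac14,\qquad\mu\sum_j|I_j|\ell_j^2\le676\,\mu\sum_{n\le N}\rho_n^2\le\rho_N.\tag{15}$$

*Step 2. The mapping.*

Let $v_0=1/4$ and $v_j=v_{j-1}+\ell_j\le1/2$. Put $\psi_j(v)=\min\{\ell_j,\max\{v-v_{j-1},0\}\}$. Given orthonormal vectors $e_0,\dots,e_N$, write $[x]_k=\langle x,e_k\rangle$ and define
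$$Tx=\big([x]_0+\mu(1-[x]_0)\big)e_0+\sum_{j=1}^J\Big(\sqrt\mu\,\psi_j([x]_0)\,e_{n_j}+\sum_{k=n_j+1}^{m_j}[x]_{k-1}e_k\Big).\tag{16}$$
Since $\sum_j|\psi_j(v)-\psi_j(v')|\le|v-v'|$ and $(1-\mu)^2+\mu\le1$, the mapping $T$ is non-expansive.

For $0<v\le1$, put $\kappa=\mu(1-v)/v$ and
$$y(v)=ve_0+\sum_{j=1}^J\sum_{k\in I_j}\frac{\sqrt\mu\,\psi_j(v)}{(1+\kappa)^{k-n_j+1}}\,e_k.$$
Then $Ty(v)=(1+\kappa)y(v)$, and $v^2\le\|y(v)\|^2\le v^2+\rho_N$ by (15). Taking $v=1$ shows that $T\in\mathcal T_2$.

Let $\bar v_j=v_j-\ell_j/2$ and $R_j=\|y(\bar v_j)\|$. Since $v_j^2-\bar v_j^2\ge\ell_j/4\ge\rho_N$, we have $\bar v_j\le R_j\le v_j$. In particular, $R_j$ increases with $j$.

*Step 3. Let $S=(1-\bar\beta)I+\bar\beta T$. For each $j$ there is a point $p_j$ with $\|p_j\|^2\le R_j^2-\sigma_{n_j}$ and*
$$\|Sx-p_j\|\le\|x-p_j\|\quad\text{whenever }\|x\|\le R_j\text{ and }[x]_{m_j}=0.\tag{17}$$

Write $y=y(\bar v_j)$, $\ell=\ell_j$ and $e=\sum_{k\in I_j}e_k$. The corresponding $\kappa$ lies in $[\mu,3\mu]$, and $Sy=(1+\bar\beta\kappa)y$. Set
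$$p_j=Sy-\frac{\ell^2}{48}e_0+\frac{\ell\sqrt\mu}8\,e.$$

Let $x$ be as in (17). As $S$ is non-expansive and $\|x\|\le\|y\|$,
$$\|Sx-Sy\|^2-\|x-Sy\|^2\le2\bar\beta\kappa\langle x-y,y\rangle\le-\bar\beta\kappa\|x-y\|^2\le-\bar\beta\mu([x]_0-\bar v_j)^2.$$
Also $\langle f(x),e_0\rangle=\mu(1-[x]_0)\le3\mu/2$. Because $[x]_{m_j}=0$, a telescoping sum gives $\langle f(x),e\rangle=\sqrt\mu\,\psi_j([x]_0)$. Thus
$$\begin{aligned}\|Sx-p_j\|^2-\|x-p_j\|^2&=\|Sx-Sy\|^2-\|x-Sy\|^2-2\bar\beta\langle f(x),p_j-Sy\rangle\\&\le\bar\beta\mu\Big(\frac{\ell^2}{16}-([x]_0-\bar v_j)^2-\frac\ell4\psi_j([x]_0)\Big).\end{aligned}$$
Either $[x]_0\le\bar v_j-\ell/4$ or $\psi_j([x]_0)\ge\ell/4$. In both cases the right side is non-positive, which proves (17).

For the norm of $p_j$, note that $\|Sy\|^2\le R_j^2+2\bar\beta\mu$, that $[Sy]_0\ge1/4$, and that $0\le[Sy]_k\le\sqrt\mu\,\ell$ for $k\in I_j$. Using $\mu|I_j|\le1/100$ and $\ell\le1/4$, we get
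$$\begin{aligned}\|p_j\|^2&\le R_j^2+2\bar\beta\mu-\frac{\ell^2}{96}+\frac{\ell^4}{48^2}+\frac1{100}\Big(\frac{\ell^2}4+\frac{\ell^2}{64}\Big)\\&\le R_j^2+2\bar\beta\mu-\frac{\ell^2}{169}=R_j^2-\sigma_{n_j}.\end{aligned}$$

*Step 4. Choice of $e_0,\dots,e_N$.*

Fix a unit vector $e_0$. Once the method has produced $u_n$, choose a unit vector $e_n$ orthogonal to $e_0,\dots,e_{n-1},u_1,\dots,u_n$. Call a choice of the remaining orthonormal vectors $e_{n+1},\dots,e_N$ a *completion* if they are orthogonal to $u_1,\dots,u_n$.

We show by induction that, for $n\in I_j$, we have $\|u_n\|\le R_j$ and the value $Tu_n$ in (16) does not depend on the completion. The second property guarantees that the construction is consistent.

Suppose this holds for all earlier indices. Fix a completion and the resulting $T$, on which the method produces $u_1,\dots,u_n$. The points $u_1,\dots,u_{n-1}$ have norm at most $R_j$. They are orthogonal to $e_{m_j}$, because $m_j\ge n$. So (17) applies to each of them.

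For a selection rule with $\beta_k\le\bar\beta$, Lemma 1 now gives $p_j\in C_n$. Therefore
$$\|u_n\|^2\le\|p_j\|^2+\sigma_n\le R_j^2.\tag{18}$$

For a confined method, where $\bar\beta=1$, the assignment $u_k\mapsto Tu_k$ ($k<n$), $p_j\mapsto p_j$ is non-expansive by (17). By Lemma 2 it extends to a member of $\mathcal T_2$, on which the method produces the same $u_n$. So (18) holds in this case too.

Consequently $[u_n]_0\le v_j$, and $\psi_i([u_n]_0)=0$ for $i>j$. Also $[u_n]_k=0$ for $k\ge n$. Thus (16) expresses $Tu_n$ in terms of $u_n$ and $e_0,\dots,e_n$ alone, which completes the induction.

For the final mapping, $\|f(u_n)\|\ge\mu(1-[u_n]_0)\ge\mu/2$ for all $n\le N$. $\square$

**Corollary 1.** *Let $H$ be infinite-dimensional and $\varepsilon/D$ sufficiently small. Put $L=\log(D/\varepsilon)$, and let $\sigma_n\equiv\sigma$ with $\varepsilon^2L^2\le\sigma\le D^2/L^2$. Among selection rules with $\beta_n\le\min\{1,\sigma/(\varepsilon D)\}$, the least number of evaluations that guarantees an iterate of residual at most $\varepsilon$ on $\mathcal T_D$ is*
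$$\Theta\Big(\frac{D^2}{\varepsilon\sqrt\sigma}\Big).$$
*If $\sigma\ge\varepsilon D$, this is the optimum over all selection rules.*

**Proof.** In this range the first term of (3) dominates. By (14) with $\nu=0$, the number of evaluations is at least a constant times
$$\min\{D^2/(\varepsilon\sqrt\sigma),\ \bar\beta^{-1/2}(D/\varepsilon)^{3/2}\}.$$
For $\bar\beta\le\sigma/(\varepsilon D)$, the minimum is the first entry. $\square$

**Corollary 2.** *Let $H$ be infinite-dimensional and $\sigma_n=\sigma_1n^{-\nu}$, where $0<\sigma_1\le10^{-6}D^2$ and $0<\nu<1$. For each large $N$, some selection rule, depending on $N$, achieves*
$$\min_{n\le N}\|Tu_n-u_n\|=O(N^{-1+\nu/2})$$
*on $\mathcal T_D$. For $\nu\le2/3$ this order is optimal. The constants depend on $D$, $\sigma_1$ and $\nu$.*

**Proof.** Apply Theorem 1 with $\sigma=\sigma_N$ and $\varepsilon=2\Lambda D^2/(N\sqrt{\sigma_N})$. The logarithmic terms in (3) are then $o(N)$. The lower bound is (14) with $\bar\beta=1$. $\square$

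**Remark 2.** *Every exponent $1-\nu/2$ in Corollary 2 exceeds the exponent $1/2$ of the usual estimate for (1). For $\nu\le2/3$, making the tolerances decay faster strictly worsens the best attainable rate.*

### 2.3. Relationship with Halpern's Iteration

If membership in $C_n$ is not required and only confinement is kept, a slowed Halpern iteration attains (14) with $\bar\beta=1$ at every step.

**Theorem 3.** *Suppose that $\{\sigma_n\}\subset[0,D^2]$ is non-increasing and $\{n^2\sigma_n\}$ is non-decreasing. Put*
$$\theta_n=\max\{n^{-1/3},\sqrt{\sigma_n}/D\},\qquad\alpha_n=\min\{1,6/(n\theta_n)\}.$$
*Then the method $u_n=\alpha_nu_1+(1-\alpha_n)Tu_{n-1}$, $n\ge2$, is confined, and for $T\in\mathcal T_D$,*
$$\|Tu_n-u_n\|\le\frac{16D}{n\theta_n}.$$

**Proof.** Let $q=P_{Fix(T)}(0)$. By induction $\|u_n-q\|\le\|q\|$, so $\|Tu_n\|\le2D$. The rest of the argument has three steps.

*Step 1. $\|u_n-u_{n-1}\|\le\frac2n\|Tu_{n-1}\|$ for $n\ge2$.*

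The sequence $\alpha_n$ is non-increasing and $n\alpha_n$ is non-decreasing. Hence $0\le\alpha_n-\alpha_{n+1}\le\alpha_n/(n+1)$. If $\alpha_n=1$, then $u_n=0$ and the claim for $n+1$ follows at once.

Otherwise $n>6$ and $\alpha_n\ge6/n$. The claim for $n$ implies $\|u_n-u_{n-1}\|\le\frac2{n-2}\|Tu_n\|$. From
$$u_{n+1}-u_n=(1-\alpha_n)(Tu_n-Tu_{n-1})+(\alpha_n-\alpha_{n+1})Tu_n$$
we obtain
$$\|u_{n+1}-u_n\|\le\Big(\frac{2(1-\alpha_n)}{n-2}+\frac{\alpha_n}{n+1}\Big)\|Tu_n\|\le\frac2{n+1}\|Tu_n\|.$$
The last inequality holds because $\alpha_n(n+4)\ge6$.

*Step 2. The method is confined.*

We may assume $\alpha=\alpha_n<1$. We have
$$\|u_n-q\|^2\le(1-\alpha)\|u_{n-1}-q\|^2+\alpha\|q\|^2-\alpha(1-\alpha)\|Tu_{n-1}\|^2,$$
$$(1-\alpha)\|u_{n-1}-q\|^2\le\|u_n-q\|^2+\frac{1-\alpha}\alpha\|u_n-u_{n-1}\|^2.$$
Add these inequalities, and use $\|u_n\|=(1-\alpha)\|Tu_{n-1}\|$ and Step 1. This gives
$$\|u_n\|^2-\|q\|^2\le(1-\alpha)\|Tu_{n-1}\|^2\Big(\frac{\theta_n^2}9-\frac6{n\theta_n}\Big).$$
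The bracket is negative if $\theta_n=n^{-1/3}$, and it is at most $\sigma_n/(9D^2)$ otherwise. So $\|u_n\|^2\le\|q\|^2+\sigma_n$.

*Step 3. The residual.*

For $n\ge2$,
$$\|Tu_n-u_n\|\le\|u_n-u_{n-1}\|+\alpha_n\|Tu_{n-1}\|\le2D(2/n+\alpha_n)\le\frac{16D}{n\theta_n}.$$
The case $n=1$ is immediate. $\square$

**Corollary 3.** *Under the assumptions of Theorem 2, the optimal worst-case residual of confined methods after $N$ evaluations is of order*
$$\frac{D^2}{N\sqrt{\sigma_N}+DN^{2/3}},$$
*with constants depending only on $\nu$. For $\sigma_n\equiv0$ the order is $DN^{-2/3}$, and it is attained by $\alpha_n=\min\{1,6n^{-2/3}\}$, which does not involve $D$.*

**Remark 3.** *The hybrid methods of [1–3] evaluate $T$ at projections of $u_1$ onto sets containing $Fix(T)$, so they are confined with $\sigma_n\equiv0$. By Corollary 3, no deterministic method that evaluates $T$ only at such projections can attain the rate $O(D/n)$ of [10,11], whichever cuts it keeps.*

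**Remark 4.** *Three cases are not settled here.*

*(1) For $\sigma<\varepsilon D$, we do not know whether relaxation parameters larger than $\sigma/(\varepsilon D)$ can improve on Corollary 1.*

*(2) For a prescribed parameter such as $\beta_n\equiv1/2$, Theorem 2 applies, but we have no matching selection rule.*

*(3) The inertial algorithm of [8] evaluates $T$ at points that may lie outside $Q_n$, and Theorem 2 does not cover it.*

## 3. Applications

We return to the problem of [8], which is to find $u$ with $0\in A_iu+B_iu$ for all $i\in\mathbb N$. Without inertial and error terms, the algorithm of [8] is (2) with
$$w_n=(1-\beta_n)u_n+\beta_n\sum_{i=1}^\infty\omega_{n,i}(I+s_{n,i}B_i)^{-1}(I-s_{n,i}A_i)u_n,\tag{19}$$
where $0<s_{n,i}\le\mu_i$, $\omega_{n,i}>0$ and $\sum_i\omega_{n,i}=1$.

**Theorem 4.** *(1) Let $A_i,B_i,s_i,\omega_i,Z$ and $T$ be as in Lemma 3, with $\operatorname{dist}(u_1,Z)\le D$. Take $s_{n,i}\equiv s_i$ and $\omega_{n,i}\equiv\omega_i$. Under the assumptions of Theorem 1, rule (5) is an admissible choice in the algorithm given by (19), and $\|Tu_n-u_n\|\le\varepsilon$ for some $n\le N_0$.*

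*(2) Let $H$ and $\{\sigma_n\}$ be as in Theorem 2. Consider the problems with $B_i=0$ and $A_i=A$, where $A$ is $\frac12$-inversely strongly accretive and $\operatorname{dist}(u_1,A^{-1}0)\le D$. Let $\beta_n$, $\omega_{n,i}$, $s_{n,i}$ and $u_{n+1}\in Q_{n+1}$ be chosen deterministically from $Au_1,\dots,Au_n$. Then for every $N$ there is such an $A$ for which $\min_{n\le N}\|Au_n\|$ is at least the right side of (14) with $\bar\beta=1/2$.*

**Proof.** Part (1) follows from Lemma 3 and Theorem 1.

For part (2), $A$ is $\frac12$-inversely strongly accretive exactly when $T=I-A$ is non-expansive. In this case (19) becomes
$$w_n=u_n+\beta_n'(Tu_n-u_n),\qquad\beta_n'=\beta_n\sum_i\omega_{n,i}s_{n,i}\le\tfrac12.$$
Every procedure of the stated kind is therefore a selection rule with $\bar\beta=1/2$, and Theorem 2 applies. $\square$

**Remark 5.** *For small $\varepsilon/D$ and constant tolerance $\varepsilon D\le\sigma\le D^2/\log^2(D/\varepsilon)$, the order $D^2/(\varepsilon\sqrt\sigma)$ is thus attained on every problem covered by Lemma 3. On the problems of Theorem 4(2), adapting the weights and step sizes cannot improve it.*
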